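# EXACT CRITERIA FOR NONINCREASING RELATIVE ERROR TOLERANCES IN HYBRID PROXIMAL POINT ALGORITHMS IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the summability of errors can be relaxed by a relative term in the generalized hybrid proximal point algorithm of Ceng and Ho. The $n$-th error may be a summable term plus $\eta_n$ times the step length, where $\{\eta_n\}$ is nonincreasing and tends to zero. Under their parameter conditions, in finite dimension $d\ge3$, all orbits converge if and only if $\sup_n\sum_{k=n}^{n^2}\eta_k^2<\infty$. In infinite dimension, all orbits converge weakly if and only if $\sum_n\eta_n^2<\infty$. For $d\ge4$ our divergent orbits are bounded and only the inner relaxation parameter varies. This variation is essential: with constant parameters, bounded orbits in finite dimension converge whenever $\eta_n=O(n^{-1/2})$.

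**Key Words and Phrases:** Maximal monotone operator, nonexpansive mapping, proximal point algorithm, relative error, counterexample.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, with zero set $\Omega=T^{-1}(0)$ and resolvents $J_r=(I+rT)^{-1}$. Rockafellar [13] studied the inexact proximal point algorithm $x_{n+1}=J_{c_n}(x_n+e_n)$ under two accuracy criteria. The first is $\sum_n\|e_n\|<\infty$. The second is $\|e_n\|\le\eta_n\|x_{n+1}-x_n\|$ with $\sum_n\eta_n<\infty$. He [9] and Han and He [8] weakened the last requirement to

$$\sum_{n}\eta_n^2<\infty. \tag{1.1}$$

A constant tolerance is allowed if each step is followed by a correction [14], but not otherwise [14,5]. Recent work on uncorrected steps keeps summable tolerances [11] or uses additional continuity properties of the operator [10]. For general $T$ and uncorrected steps, (1.1) is the weakest published relative criterion that we know.

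Now let $A:H\to H$ be nonexpansive, and assume throughout that $S:=\mathrm{Fix}(A)\cap\Omega\neq\emptyset$. To find a point of $S$, Ceng and Ho [2] introduced the algorithm

$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_n\big(Ax_n-\lambda_n\mu F(Ax_n)\big),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_{c_n}(y_n)+e_n,\end{cases} \tag{1.2}$$

where $F$ is Lipschitzian and strongly monotone, $\mu>0$ is small, and $\alpha_n,\beta_n,\lambda_n\in[0,1]$. They proved weak convergence [2, Theorem 3.2] for summable errors under the following conditions:

- (C1) $\sum_n\lambda_n<\infty$;
- (C2) the lower and upper limits of $\{\alpha_n\}$ and $\{\beta_n\}$ lie in $(0,1)$;
- (C3) $c_n\ge c>0$;
- (C4) $\beta_{n+1}-\beta_n\to0$ and $c_{n+1}-c_n\to0$.

For constant $c_n$, [2, Theorem 3.1] asserts that $e_n\to0$ is enough if the orbit is bounded. This is not correct: take $H=\mathbb R$, $A=I$, $T=0$, $\lambda_n=0$ and $x_n=\sin\sqrt n$. The same operators show that no nonsummable bound on $\|e_n\|$ alone can guarantee convergence. We therefore study the criterion

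$$\|e_n\|\le\varepsilon_n+\eta_n\|x_{n+1}-x_n\|,\qquad \sum_n\varepsilon_n<\infty,\quad \eta_n\to0, \tag{1.3}$$

with $\varepsilon_n,\eta_n\ge0$.

We prove that, for nonincreasing $\{\eta_n\}$ and $3\le\dim H<\infty$, conditions (C1)–(C4) and (1.3) guarantee convergence exactly when

$$\sup_{n\ge1}\ \sum_{k=n}^{n^2}\eta_k^2<\infty. \tag{W}$$

This admits $\eta_n=(n\log n)^{-1/2}$, which (1.1) excludes. In infinite dimension the exact condition for nonincreasing tolerances is (1.1).

The main example lives in $\mathbb R^4$ and has constant $\alpha_n$ and $c_n$. In it, $A$ and the resolvent act as nearly cancelling rotations, and $\beta_n$ tunes a resonance between them. If $\beta_n$ is constant as well, bounded orbits in finite dimension tolerate the larger errors $\eta_n=O(n^{-1/2})$.

We call an orbit of (1.2) *error-free* if $e_n=0$ and $\lambda_n=0$ for all $n$. The letter $C$ denotes constants that may change from line to line.

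## 2. Preliminaries

We use the following facts from [1], together with the demiclosedness principle and Opial's lemma.

- A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$ (Kirszbraun).
- Every monotone set has a maximal monotone extension.
- Resolvents are firmly nonexpansive. If $N:H\to H$ is nonexpansive, then $(I+N)/2$ is the resolvent $J_1$ of a maximal monotone operator with zero set $\mathrm{Fix}(N)$.
- If $0<c\le r$, then $\|x-J_cx\|\le\|x-J_rx\|\le(r/c)\|x-J_cx\|$.

Put $Y_n=(1-\beta_n)I+\beta_nA$ and $U_n=(1-\alpha_n)I+\alpha_nJ_{c_n}Y_n$, and define the residual

$$r_n(x)=\big(\|x-Ax\|^2+\|Y_nx-J_{c_n}Y_nx\|^2\big)^{1/2}.$$

Under (C1) and (1.3), for all large $n$,

$$x_{n+1}=U_nx_n+f_n,\qquad \|f_n\|\le2\eta_n\|x_n-U_nx_n\|+\varepsilon_n'(1+\|x_n\|), \tag{2.1}$$

where $\sum_n\varepsilon_n'<\infty$. Indeed, $\|f_n\|\le\|e_n\|+C\lambda_n(1+\|x_n\|)$, while $\|x_{n+1}-x_n\|\le\|x_n-U_nx_n\|+\|f_n\|$ and eventually $\eta_n\le1/2$.

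**Lemma 2.1.** *Assume (C2), (C3) and $0\in S$. There is $b\in(0,1]$ such that, for all large $n,m$ and all $x,x'\in H$,*

$$\|U_nx-x'\|^2\le\|x-x'\|^2-b\,r_n(x)^2+6r_n(x')(\|x\|+\|x'\|), \tag{2.2}$$

$$\|x-U_nx\|\le2r_n(x),\quad \|x-Ax\|+\|x-J_cx\|\le3r_n(x),\quad r_n(x)\le\frac{6c_n}{c}r_m(x). \tag{2.3}$$

*Proof.* Take $b>0$ with $b\le\alpha_n\beta_n(1-\beta_n)$ for large $n$. The identity for the squared norm of a convex combination and the firm nonexpansiveness of $J_{c_n}$ give

$$\|U_nx-U_nx'\|^2\le\|x-x'\|^2-b\,(r_n(x)-r_n(x'))^2.$$

With $x'=0$ this yields $\|U_nx\|\le\|x\|$ and $b\,r_n(x)\le\|x\|$. The first inequality of (2.3) is immediate. Now (2.2) follows from

$$\|U_nx-x'\|^2\le\|U_nx-U_nx'\|^2+2\langle U_nx'-x',U_nx-x'\rangle.$$

Since $I-J_{c_n}$ is nonexpansive, $\|x-J_cx\|\le\|x-J_{c_n}x\|\le2r_n(x)$ and $r_n(x)\le2\|x-Ax\|+(c_n/c)\|x-J_cx\|$. These give the rest of (2.3). □

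The next lemma is a form of the absorption argument behind (1.1).

**Lemma 2.2.** *Let $b>0$, and let nonnegative numbers satisfy*

$$d_{n+1}\le\sqrt{d_n^2+\sigma_n^2-br_n^2}+\theta_nr_n+\pi_n\qquad(s\le n<t),$$

*with nonnegative radicands. Then, summing over $s\le n<t$,*

$$\Big(d_t^2+\frac b2\sum r_n^2\Big)^{1/2}\le\exp\Big(\frac1b\sum\theta_n^2\Big)\Big(d_s+\sum(\sigma_n+\pi_n)\Big).$$

*Proof.* By the Cauchy–Schwarz inequality,

$$d_{n+1}\le(1+\theta_n^2/b)(d_n^2+\sigma_n^2-br_n^2/2)^{1/2}+\pi_n.$$

Hence $D_n=(d_n^2+\frac b2\sum_{k=s}^{n-1}r_k^2)^{1/2}$ satisfies $D_{n+1}\le(1+\theta_n^2/b)(D_n+\sigma_n)+\pi_n$. Iterate this inequality. □

Finite dimension enters through the following lemma. Integration over directions goes back to the length estimates for descent curves in [12,3], and induction on the dimension is used for self-contracted curves in [15].

**Lemma 2.3.** *For every integer $d\ge0$ and every $\epsilon\in(0,1]$ there is $K=K(d,\epsilon)\ge1$ with the following property. Let $z_1,\dots,z_N\in H$, $t_k=\sum_{i<k}\|z_{i+1}-z_i\|$ and $L=t_N$. Let*

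$$\ell_k(x)=\delta_k+\langle\nu_k,x-z_k\rangle,\qquad \delta_k\ge0,\quad\|\nu_k\|\le1,$$

*where all $\nu_k$ lie in a $d$-dimensional subspace $E$. Suppose that $\gamma\ge0$ and $\ell_k(z_l)\le\gamma(t_l-t_k)$ whenever $k<l$. Then, with $V=\max_{k,l}\ell_k(z_l)$,*

$$\sum_k\delta_k\le\epsilon L+K(V+\gamma L).$$

*Proof.* If $d=0$, then $\delta_k\le\gamma(t_{k+1}-t_k)$ for $k<N$ and $\delta_N\le V$, so $K=1$ works.

Let $d\ge1$, $K'=K(d-1,\epsilon/3)$ and $\tau=\epsilon/(6K')$. Call an interval of indices *flat* if its vectors $\nu_k$ all lie within distance $\tau$ of one $(d-1)$-dimensional subspace of $E$. Starting from the left, cut $\{1,\dots,N\}$ into shortest non-flat intervals $\Gamma_1,\dots,\Gamma_p$ and a flat remainder $\Gamma_{p+1}$. Let $L_i,V_i$ be the quantities $L,V$ for $\Gamma_i$, taken as zero if it is empty.

Without its last index, $\Gamma_i$ is flat. Projecting the $\nu_k$ onto the corresponding subspace changes $\ell_k(z_l)$ by at most $\tau|t_l-t_k|$. The last $\delta_k$ is at most $V_i$. The induction hypothesis therefore gives

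$$\sum_{k\in\Gamma_i}\delta_k\le\frac\epsilon3L_i+K'\big(V_i+(\gamma+2\tau)L_i\big)+V_i\le\frac{2\epsilon}3L_i+K'\gamma L_i+2K'V_i. \tag{2.4}$$

It remains to bound $\sum_iV_i$. For $i\le p$, choose successively $k_1,\dots,k_d\in\Gamma_i$ such that each $\nu_{k_j}$ is at distance more than $\tau$ from the span of its predecessors. Choose also $m\in\Gamma_i$ and $w_i\in\{z_l:l\in\Gamma_i\}$ with $\ell_m(w_i)=V_i$. The gradients of the affine functions

$$\phi_i=\ell_m+\sum_{j=1}^d\theta_j\ell_{k_j},\qquad0\le\theta_j\le\tau/d,$$

fill a parallelotope $\Pi_i$ of volume at least $(\tau^2/d)^d$ inside the ball of radius $2$ in $E$. Each of these functions satisfies $\phi_i(w_i)\ge V_i-\tau L_i$.

Fix $\xi\in E$. Let $i_1<\dots<i_r$ be the indices with $\xi\in\Pi_i$ and $V_i>\tau L_i$, and for each of them take the function $\phi_i$ with gradient $\xi$. Since the gradients agree, we may shift the points cyclically:

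$$\sum_{s=1}^r\phi_{i_s}(w_{i_s})=\sum_{s<r}\phi_{i_s}(w_{i_{s+1}})+\phi_{i_r}(w_{i_1})\le4\gamma L+2V.$$

For the inequality, note that the coefficients in $\phi_i$ sum to at most $2$. Also, the stretches from the start of $\Gamma_{i_s}$ to the end of $\Gamma_{i_{s+1}}$ cover each edge at most twice. Integration over $\xi$ yields

$$(\tau^2/d)^d\sum_{i\le p}(V_i-\tau L_i)_+\le4^d(4\gamma L+2V).$$

As $V_{p+1}\le V$, we obtain $\sum_iV_i\le\tau L+K''(V+\gamma L)$ with $K''=K''(d,\epsilon)$. Sum (2.4) over $i$ and use $2K'\tau=\epsilon/3$. □

**Lemma 2.4.** *Let $\dim H<\infty$ and $\{z_j\}_{j\ge1}\subset H$. Put*

$$C_j=\overline{\mathrm{conv}}\big(\{0\}\cup\{z_l:l\ge j+2\}\big),\qquad\delta_j=\mathrm{dist}(z_j,C_j).$$

*Suppose that $\|z_{j+1}-z_j\|\le\Lambda\delta_j+\kappa_j(1+\|z_j\|)$, where $\Lambda,\kappa_j\ge0$ and $\sum_j\kappa_j<\infty$. Then $\sum_j\delta_j<\infty$ and $\{z_j\}$ is bounded.*

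*Proof.* Let $\nu_j=(z_j-P_{C_j}z_j)/\delta_j$, or $\nu_j=0$ if $\delta_j=0$. Then $\ell_j(x)=\delta_j+\langle\nu_j,x-z_j\rangle$ is nonpositive on $C_j$.

Put $\Delta_N=\sum_{j\le N}\delta_j$ and $D_N=1+\|z_1\|+\sum_{j<N}\|z_{j+1}-z_j\|$. From $D_{N+1}\le(1+\kappa_N)D_N+\Lambda\delta_N$ we get $D_N\le M(1+\Delta_N)$ for some $M\ge1$. So it suffices to show that $\{\Delta_N\}$ is bounded.

Apply Lemma 2.3, with $\gamma=0$ and $\epsilon=1/(4M)$, to the odd and to the even indices up to $N$. Adding the results and using $\ell_j(0)\le0$, we find $j(N),l(N)\le N$ with

$$\Delta_N\le1+4K\ell_{j(N)}(z_{l(N)})\le1+4K\langle\nu_{j(N)},z_{l(N)}\rangle.$$

Suppose that $\Delta_N\to\infty$. Then $l(N)\to\infty$. Along a subsequence, $z_{l(N)}/\Delta_N\to u$ and $\nu_{j(N)}\to\nu$, where $\langle\nu,u\rangle\ge1/(4K)$. For each fixed $j$, however, $\ell_j(z_{l(N)})\le0$ for large $N$, so $\langle\nu_j,u\rangle\le0$. Hence $\langle\nu,u\rangle\le0$, a contradiction. □

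The last two lemmas prepare the examples. For nonincreasing $\{\eta_n\}$, write

$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad\bar\eta_j=\eta_{2^{j+1}},$$

$$W(m)=\{j\in\mathbb N:m\le j\le3m/2\},\qquad Q(m)=\sum_{j\in W(m)}2^j\bar\eta_j^2.$$

**Lemma 2.5.** *Let $\{\eta_n\}$ be nonincreasing and violate (W). Then $\limsup_mQ(m)=\infty$. For each $m\ge2$ there are numbers $h_j>0$, $j\in W(m)$, with minimum $h_*$, such that*

$$h_j\le2^{-m/2},\qquad \frac{h_j}{h_*}\le\sqrt m\,2^{m/4},\qquad\sum_j2^jh_j^2\le2,\qquad\sum_j2^j\bar\eta_jh_j\ge\sqrt{Q(m)}. \tag{2.5}$$

*Proof.* If $n\in I_m$ and $m$ is large, then

$$\sum_{k=n}^{n^2}\eta_k^2\le2\sum_{j=m-1}^{2m}2^j\bar\eta_j^2\le2Q(m-1)+2Q(\lfloor3(m-1)/2\rfloor).$$

This proves the first assertion. For the second, take $h_j=\max\{\bar\eta_jQ(m)^{-1/2},(m2^j)^{-1/2}\}$. □

**Lemma 2.6.** *Let $\eta_n\to0$, and let $\{u_n\}$ be an error-free orbit in a proper closed subspace $H_0$ of $H$ such that*

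$$\sum_n\eta_n\|u_{n+1}-u_n\|=\infty. \tag{2.6}$$

*Then, with the same parameters, there is a bounded orbit in $H$ that satisfies (1.3) with $\varepsilon_n=0$ and does not converge weakly.*

*Proof.* Extend $A$ by the identity and $T$ by zero on $H_0^\perp$, and take a unit vector $v\in H_0^\perp$. Error-free orbits are bounded, so the terms of (2.6) tend to zero. We can thus attach signs to them so that the partial sums $a_n$, starting from $a_0=0$, stay bounded and pass below $0$ and above $1$ infinitely often. Put $x_n=u_n+a_nv$ and $e_n=(a_{n+1}-a_n)v$. □

## 3. Main results

We begin with sufficiency. Part (a) adapts the argument of [8,9] to (1.2). Part (b) needs neither monotonicity of $\{\eta_n\}$ nor (C4).

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.2) under (C1)–(C3) and (1.3). Assume one of the following:*

*(a) $\sum_n\eta_n^2<\infty$;*

*(b) $\dim H<\infty$, (W) holds, and $c_n\le n^q$ for some positive integer $q$ and all large $n$.*

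*Then $\{x_n\}$ converges weakly to a point of $S$, and $\sum_n\eta_n\|x_{n+1}-x_n\|<\infty$.*

*Proof.* Translate so that $0\in S$, and consider only large indices. Write $r_n=r_n(x_n)$ and $\theta_n=4\eta_n$. By (2.1) and (2.3),

$$\|f_n\|\le\theta_nr_n+\varepsilon_n'(1+\|x_n\|).$$

*Step 1: summability of $\|f_n\|$ implies convergence.* Suppose that $\sum_n\|f_n\|<\infty$. Inequality (2.2) with $x'=0$ and Lemma 2.2, with $\pi_n=\|f_n\|$ as the only perturbation, give $\sum_nr_n^2<\infty$. By (2.3) and demiclosedness, every weak cluster point lies in $S$. For $p\in S$ we have $\|x_{n+1}-p\|\le\|x_n-p\|+\|f_n\|$, so $\lim_n\|x_n-p\|$ exists. Opial's lemma gives weak convergence.

Both conclusions therefore follow once we show that $\{x_n\}$ is bounded and $\sum_n\theta_nr_n<\infty$.

*Step 2: growth.* Apply Lemma 2.2 with $d_n=\|x_n\|$ to single steps and multiply the results. This gives

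$$1+\|x_t\|\le C\exp\Big(\frac1b\sum_{n=s}^{t-1}\theta_n^2\Big)(1+\|x_s\|)\qquad(s\le t). \tag{3.1}$$

In case (a) the orbit is thus bounded. Lemma 2.2 then gives $\sum_nr_n^2<\infty$, and the Cauchy–Schwarz inequality finishes this case.

In case (b), (W) implies $\sum_{n\le t}\theta_n^2=O(\log\log t)$. By (3.1) and Lemma 2.2, both $\max_{n\le t}\|x_n\|$ and $\sum_{n\le t}r_n^2$ are at most $t^{o(1)}$. Hence every interval $[N,2N]$ with $N$ large contains an index $s$ with $r_s\le s^{-1/3}$. Put $a=4q+16$, and choose $s_1$ large and $s_2,s_3,\dots$ such that

$$s_j^a\le s_{j+1}\le2s_j^a,\qquad r_{s_j}\le s_j^{-1/3}.$$

By (W), the sums $\sum_{s_j\le n<s_{j+1}}\theta_n^2$ are bounded in $j$.

*Step 3: much later iterates act as solutions.* Let $z_j=x_{s_j}$, and define $C_j,\delta_j$ as in Lemma 2.4. For $s_j\le n<s_{j+1}$ and $l\ge j+2$, (2.3) gives

$$6r_n(z_l)(\|x_n\|+\|z_l\|)\le s_{j+1}^q\,s_l^{-1/4}\le s_{j+1}^{-4}.$$

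By (2.2), the inequality

$$\|U_nx_n-y\|^2-\|x_n-y\|^2+br_n^2\le s_{j+1}^{-4}$$

holds for $y=0$ and for $y=z_l$, $l\ge j+2$. Its left side is affine in $y$, so it holds on all of $C_j$.

Take $y=P_{C_j}z_j$, and apply Lemma 2.2 on $[s_j,s_{j+1})$ with $d_n=\|x_n-y\|$ and $\sigma_n=s_{j+1}^{-2}$. By (3.1), $1+\|x_n\|\le C(1+\|z_j\|)$ on this interval. We obtain

$$\|z_{j+1}-z_j\|+\Big(\sum_{s_j\le n<s_{j+1}}r_n^2\Big)^{1/2}\le\Lambda\delta_j+\kappa_j(1+\|z_j\|), \tag{3.2}$$

where $\Lambda$ is a constant and $\kappa_j=C(s_{j+1}^{-1}+\sum_{s_j\le n<s_{j+1}}\varepsilon_n')$ is summable.

By Lemma 2.4, $\{z_j\}$ is bounded and the right side of (3.2) is summable. So $\{x_n\}$ is bounded. The Cauchy–Schwarz inequality on each interval gives $\sum_n\theta_nr_n<\infty$. □

We turn to the main example. Defining a mapping along an orbit and extending it by Kirszbraun's theorem is a classical device; see [6].

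**Theorem 3.2.** *Let $\dim H\ge4$, and let $\{\eta_n\}$ be nonincreasing, tend to zero and violate (W). Take $\alpha_n=1/2$, $c_n=1$ and $\lambda_n=0$. Then there are $A$ and $T$ with $S\ne\emptyset$, numbers $\beta_n\in[1/8,1/2]$ with $\beta_{n+1}-\beta_n\to0$, and a bounded orbit of (1.2) with $\|e_n\|\le\eta_n\|x_{n+1}-x_n\|$ that does not converge weakly.*

*Proof.* By Lemma 2.6, it suffices to find an error-free orbit in $\mathbb R^3$ satisfying (2.6). With $J_1=(I+N)/2$, the iteration reads

$$y_n=(1-\beta_n)u_n+\beta_nAu_n,\qquad u_{n+1}=U_nu_n=\tfrac12u_n+\tfrac14(y_n+Ny_n). \tag{3.3}$$

*Step 1: a tunable oscillator.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $P\ge8$ be an integer. Let $\omega,\gamma,h>0$, where $\gamma\le1/P$ and $\omega/\gamma$ is below a sufficiently small absolute constant. All implied constants in this step are absolute. Put $\zeta=\omega^2+i\omega$, $\varphi=\gamma h$ and

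$$\hat A(w,z)=((1-\zeta)w,\ z),\qquad\hat N(w,z)=((1-\bar\zeta/2)w+2\varphi,\ -z).$$

Both mappings are nonexpansive, because $|1-\zeta|\le1$. They depend on $\gamma$ and $h$ only through the product $\varphi$. Take

$$\beta_n=\tfrac14+\gamma+\tfrac18\sin(2\pi n/P)\in[\tfrac18,\tfrac12]. \tag{3.4}$$

The complex coordinate of (3.3) then obeys

$$w_{n+1}=g_nw_n+\tfrac12\varphi,\qquad g_n=1-\tfrac i2\omega(\beta_n-\tfrac14)+O(\omega^2).$$

A product of at most $P$ factors $g_n$ equals $1+O(P\omega)=1+O(\omega/\gamma)$. The product over a full period is $M=\exp(-\frac i2P\omega\gamma+O(P\omega^2))$, so

$$1-M=\tfrac i2P\omega\gamma\,(1+O(\omega/\gamma)).$$

From any starting index, $P$ steps act as $w\mapsto Mw+\frac12P\varphi(1+O(\omega/\gamma))$. Hence there is a unique $P$-periodic solution, and it satisfies

$$w_n=-\frac{ih}\omega+O\Big(\frac h\gamma\Big),\qquad w_{n+1}-w_n=-\frac h{16}\sin\frac{2\pi n}P+O\Big(\frac{h\omega}\gamma\Big). \tag{3.5}$$

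Since $|\sin|\ge\sin^2$, the mean of $|w_{n+1}-w_n|$ over a period is at least $h/40$.

Put $w_n'=(1-\beta_n\zeta)w_n$ and $v_n=\bar\zeta w_n'/4-\varphi$. By (3.5), $\operatorname{Re}w_n'=O(h/\gamma)$ and $v_n=O(h)$. Thus, for an absolute constant $C_0>0$,

$$|w_n'-2v_n|^2-|w_n'|^2=-\omega^2|w_n'|^2+4\varphi\operatorname{Re}w_n'+4|v_n|^2\le4C_0h^2.$$

Given $\delta>0$, set

$$\tau=C_0h^2/\delta,\qquad\hat u_n=(w_n,\tau),\qquad\hat y_n=(w_n',\tau),\qquad p=(0,-\delta).$$

We have $\hat Ap=p$, $\hat N\hat y_n=(w_n'-2v_n,-\tau)$ and $(\delta+\tau)^2-(\delta-\tau)^2=4C_0h^2$. Therefore

$$\|\hat A\hat u_n-p\|\le\|\hat u_n-p\|,\qquad\|\hat N\hat y_n-p\|\le\|\hat y_n-p\|. \tag{3.6}$$

One step of (3.3) sends $\hat u_n$, through $\hat y_n$, to $(w_{n+1},\tau/2)$. Fix $\epsilon=1/(240(C_0+1))$.

*Step 2: the induction.* Fix a unit vector $u_0$, and write $\Sigma(t)=\sum_{n<t}\eta_n\|u_{n+1}-u_n\|$. At stage $k$ we construct nonexpansive mappings $A_k,N_k$, a time $t_k>t_{k-1}$, and the parameters $\beta_n\in[1/8,1/2]$ for $t_{k-1}<n\le t_k$, such that:

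1. $A_k$ and $N_k$ have a common fixed point $p_k$ with $\|p_k\|\le1-2^{-k}$;
2. $\beta_{t_k}=1/4$, and $|\beta_{n+1}-\beta_n|\le1/k$ for $t_{k-1}\le n<t_k$;
3. the orbit (3.3) of $A_k,N_k$ satisfies $\Sigma(t_l)>l$ for $1\le l\le k$.

Start with $A_0=N_0=I$, $p_0=0$, $t_0=0$ and $\beta_0=1/4$.

Suppose that stage $k-1$ is complete. For this stage, move the origin to $p_{k-1}$; then $u_0\ne0$. Let $B$ be a small closed ball about the origin, and put

$$A'=A_{k-1}(I-P_B),\qquad N'=N_{k-1}(I-P_B).$$

These nonexpansive mappings differ from the old ones by at most the radius of $B$. So the strict inequalities $\Sigma(t_l)>l$, $1\le l<k$, persist if $B$ is small. Both mappings vanish on $B$ and strictly decrease the norm of every nonzero point.

Run (3.3) with $A',N'$, continuing with $\beta_n=1/4$. As $\beta_n\le1/2$, no $u_n$ or $y_n$ is zero. By Theorem 3.1(a), the orbit tends to the only common fixed point $0$. Once it is in $B$, we have $y_n=\frac34u_n$ and $u_{n+1}=\frac{11}{16}u_n$. Rotate the coordinates so that this tail lies on the positive $z$-axis.

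Choose $\delta\in(0,2^{-k}]$ such that $p=(0,-\delta)$ satisfies

$$\|A'u_n-p\|\le\|u_n-p\|,\qquad\|N'y_n-p\|\le\|y_n-p\|\qquad\text{for all }n. \tag{3.7}$$

On the tail this holds for every $\delta$. For the finitely many earlier indices it holds for small $\delta$, by the strict decrease of norms. Finally, choose $s>t_{k-1}$ with $\|u_s\|\le\epsilon^2\delta$. We retain $\beta_n$, $A'u_n$ and $N'y_n$ only for $n<s$.

*Step 3: inserting the oscillator.* Take $m$ large, with $2^m>s$, and take $h_j$ from Lemma 2.5. Let $P$ be the power of $2$ in $[m,2m)$, and let $\omega=2^{-m/3}$. For $j\in W(m)$, apply Step 1 with

$$h=\epsilon\delta h_j,\qquad\gamma=\frac{h_*}{Ph_j}.$$

This is allowed, since $\gamma\le1/P$ and $\omega/\gamma\le2m^{3/2}2^{-m/12}\to0$. The product $\varphi$ does not depend on $j$, so the same $\hat A,\hat N$ serve for all $j$.

For $n\in I_j$, take $\beta_n,\hat u_n,\hat y_n$ from the $j$-th periodic solution. Use the $m$-th solution also for $s\le n<2^m$. Let $t_k$ be the first integer after the last block, and put $\beta_{t_k}=1/4$. Since $P$ divides $t_k$, (3.4) shows that all new increments of $\beta_n$ are $O(s/P)$. So property 2 holds for large $m$.

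Define $A_k$ to equal $A'$ on $\{u_n:n<s\}$, to equal $\hat A$ on the points $\hat u_n$, and to fix $p$. Define $N_k$ likewise, using the points $y_n$, $\hat y_n$ and $p$. These assignments are nonexpansive for large $m$:

- Pairs within either family come from a single nonexpansive mapping.
- Pairs involving $p$ are covered by (3.6) and (3.7).
- The new points and their images have norm $O(2^{-m/6})$, whereas each of the finitely many old points has an image of strictly smaller norm. This covers the mixed pairs.

Extend $A_k$ and $N_k$ by Kirszbraun's theorem, and put $p_k=p$. Property 1 holds in the original coordinates because $\delta\le2^{-k}$. The orbit $\{u_n\}$ of $A_k,N_k$ agrees with that of $A',N'$ up to time $s$. It only remains to obtain $\Sigma(t_k)>k$.

*Step 4: the orbit follows the oscillator.* Put $\hat u_{t_k}=U_{t_k-1}\hat u_{t_k-1}$. The defect $\|\hat u_{n+1}-U_n\hat u_n\|$ equals $\tau/2$ inside a block. At each of the at most $m$ block ends it is $O(2^{-m/6})$. The extended first block has length at most $2^{m+1}$. By (2.5), for large $m$,

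$$\|u_s-\hat u_s\|+\sum_{s\le n<t_k}\|\hat u_{n+1}-U_n\hat u_n\|\le2(C_0+1)\epsilon^2\delta.$$

Each $U_n$ is firmly nonexpansive. Lemma 2.2, with $b=1$ and $\theta_n=\sigma_n=0$, gives

$$\Big(\sum_{s\le n<t_k}\|(I-U_n)u_n-(I-U_n)\hat u_n\|^2\Big)^{1/2}\le3(C_0+1)\epsilon^2\delta=\frac{\epsilon\delta}{80}.$$

Since $P$ divides $2^j$, the mean of $\|(I-U_n)\hat u_n\|$ over $I_j$ is at least $\epsilon\delta h_j/40$. By (2.5) and the Cauchy–Schwarz inequality,

$$\Sigma(t_k)\ge\sum_{j\in W(m)}\bar\eta_j\sum_{n\in I_j}\|u_{n+1}-u_n\|\ge\Big(\frac1{40}-\frac1{80}\Big)\epsilon\delta\sqrt{Q(m)}.$$

By Lemma 2.5, this exceeds $k$ for arbitrarily large $m$. Stage $k$ is complete.

*Step 5: the limit.* By property 1 and the Arzelà–Ascoli theorem, a subsequence of $(A_k,N_k)$ converges locally uniformly to a pair $(A,N)$ of nonexpansive mappings with a common fixed point. Each finite part of the orbit converges along with it. The limit orbit therefore has $\Sigma(t_l)\ge l$ for every $l$, which is (2.6). □

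If $c_n$ may vary, three dimensions suffice. The next two examples are built from plane rotations, which are familiar from lower bounds for convergence rates [4,7].

**Theorem 3.3.** *Let $\{\eta_n\}$ be nonincreasing and tend to zero. Take $A=I$, $\alpha_n=\beta_n=1/2$ and $\lambda_n=0$. In each of the following cases there is $T$ with $\Omega\ne\emptyset$ for which some bounded orbit with $\|e_n\|\le\eta_n\|x_{n+1}-x_n\|$ does not converge weakly:*

*(a) $\dim H\ge3$ and (W) fails, with suitable $c_n\ge1$ satisfying $c_{n+1}-c_n\to0$;*

*(b) $\dim H=\infty$ and $\sum_n\eta_n^2=\infty$, with $c_n=1$.*

*Proof.* In both cases we verify (2.6) and apply Lemma 2.6.

(a) Work in $\mathbb C$, with $u_0=1$ and $\delta_1=1$. Given $\delta=\delta_k$, choose $m=m_k$ large, beyond all earlier blocks, with $Q(m)\ge\delta^{-2}$. Take $h_j$ from Lemma 2.5. Put $\omega=\omega_k=h_*/10$, which we may assume is smaller than its predecessors, and $\delta_{k+1}=\omega\delta/16$. Define

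$$c_n=1+(h_j/h_*-1)\,|\sin(\pi n/2^j)|\qquad(n\in I_j,\ j\in W(m)),$$

and let $c_n=1$ outside all chosen blocks. By (2.5), $c_{n+1}-c_n\to0$.

Set $T0=0$, and $Tw=(\omega_k^2+i\omega_k)w$ for $\delta_k/4\le|w|\le\delta_k$. If $w$ is in the $k$-th annulus and $w'$ is zero or in a later one, then

$$\langle Tw-Tw',w-w'\rangle\ge\omega_k|w|\,(\omega_k|w|-4|w'|)\ge0.$$

So $T$ is monotone. Extend it to a maximal monotone operator.

Fix $k$, let $t$ be the first integer after its blocks, and write $a_n=c_n\omega$. By (2.5), these blocks contribute at most $1/50$ to $\sum_{n<t}a_n^2$. The earlier indices also contribute at most $1/50$ if $m$ is large. For $n<t$ and $\delta/2\le|w|\le\delta$, we have $J_{c_n}w=w/(1+\xi_n)$ with $\xi_n=a_n(\omega+i)$. Moreover,

$$\operatorname{Re}\frac1{1+\xi_n}\ge1-3a_n^2,\qquad\Big|\frac{\xi_n}{1+\xi_n}\Big|\ge\frac{a_n}2.$$

Monotonicity of $J_{c_n}$ along rays gives $|u_{n+1}|\ge(1-3a_n^2)\min\{|u_n|,\delta\}$ whenever $|u_n|\ge\delta/2$. By induction, $|u_n|\ge3\delta/4$ for $n\le t$.

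Let $G=I-J_{c_n}$. Choose $w$ with $|w|=\delta/2$ such that $Gw$ is a positive multiple of $u_n$. Since $G$ is monotone,

$$|Gu_n|(|u_n|+\delta/2)\ge\langle Gw,u_n-w\rangle\ge|Gw|(|u_n|-\delta/2).$$

Hence $|u_{n+1}-u_n|=|Gu_n|/2\ge a_n\delta/40$. The mean of $a_n$ over $I_j$ is at least $h_j/20$. So stage $k$ contributes at least $\delta\sqrt{Q(m)}/800\ge1/800$ to (2.6).

(b) Regard complex $\ell^2$ as a real Hilbert space, and let $T$ multiply the $j$-th coordinate by $i\omega_j$, where $\omega_j=2^{-j/2}$. One step multiplies that coordinate by $g_j=(1+i\omega_j/2)/(1+i\omega_j)$. We have $|1-g_j|\ge\omega_j/3$, and $|g_j|^n\ge1/e$ for $n\in I_j$.

For $u_0=(a_j)$, the sum in (2.6) is therefore at least $\frac19\sum_j2^{j/2}\bar\eta_j|a_j|$. By Cauchy condensation, $(2^{j/2}\bar\eta_j)\notin\ell^2$. So this sum is infinite for some $u_0\in\ell^2$. □

Call $\{\eta_n\}$ *admissible for $H$* if, for all data with $S\ne\emptyset$, every orbit of (1.2) satisfying (C1)–(C4) and (1.3) converges weakly to a point of $S$.

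**Corollary 3.1.** *Let $\{\eta_n\}$ be nonincreasing and tend to zero.*

*(i) If $3\le\dim H<\infty$, it is admissible if and only if (W) holds.*

*(ii) If $\dim H=\infty$, it is admissible if and only if $\sum_n\eta_n^2<\infty$.*

*Both equivalences remain true if only bounded orbits with $\lambda_n=\varepsilon_n=0$ are considered. If $\dim H\ge4$, one may also restrict to constant $\alpha_n$ and $c_n$.*

*Proof.* Condition (C4) gives $c_n=o(n)$, so Theorem 3.1 yields sufficiency. Theorems 3.2 and 3.3 yield necessity. □

Finally, we show that the variation of $\beta_n$ in Theorem 3.2 cannot be removed.

**Theorem 3.4.** *Let $d=\dim H<\infty$. Let $\alpha_n=\alpha\in(0,1)$, $\beta_n=\beta\in(0,1)$ and $c_n=c>0$. Assume (C1) and (1.3) with $\eta_n=O(n^{-1/2})$. Then every bounded orbit of (1.2) converges to a point of $S$.*

*Proof.* Assume $0\in S$. Put $R=\sup_n\|x_n\|$, $U=U_n$ and $G=I-U$. Then $G$ is monotone and, with $b=(1-\alpha)/\alpha$,

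$$\|Ux-Ux'\|^2\le\|x-x'\|^2-b\|Gx-Gx'\|^2. \tag{3.8}$$

For $z_n=U^nz$ and $v_n=z_n-z_{n+1}$, this gives

$$\|z_{n+1}\|^2\le\|z_n\|^2-b\|v_n\|^2,\qquad\|v_{n+1}\|^2\le\|v_n\|^2-b\|v_{n+1}-v_n\|^2. \tag{3.9}$$

Thus $\rho(m)=\max_{\|z\|\le R}\|GU^mz\|$ is nonincreasing and is $O(m^{-1/2})$. We claim that

$$\sum_m\frac{\rho(m)}{\sqrt{m+1}}<\infty. \tag{3.10}$$

Equivalently, the numbers $\phi_j=2^j\rho(2\cdot4^j)$ are summable.

For each $j$, take a point $z$ attaining $\rho(2\cdot4^j)$. Choose an integer $n$ uniformly in $[4^j,2\cdot4^j)$, independently for different $j$, and put $X_j=z_n$ and $V_j=2^jv_n$. Then $\phi_j\le\|V_j\|\le C$. Telescoping gives $\|\mathbb EV_j\|\le C2^{-j}$ and $\mathbb E\langle V_j,X_j\rangle\le C2^{-j}$. For $\|y\|\le R$, monotonicity gives

$$\langle V_j,y\rangle\le\langle V_j,X_j\rangle+2^{j+1}R\|Gy\|,$$

and the right side is nonnegative. Using $|a|=2a_+-a$, we get

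$$\mathbb E|\langle V_j,y\rangle|\le C(2^{-j}+2^j\|Gy\|). \tag{3.11}$$

Let $1\le q\le k$ and $X_k'=U^{2^{k-q}}X_k$. On the $k$-th orbit, (3.9) gives $\mathbb E\|v_{n+l+1}-v_{n+l}\|\le C4^{-k}$ for every $l\ge0$. Hence

$$\mathbb E\|V_k-2^q(X_k-X_k')\|\le C2^{-q}.$$

Apply (3.11) to $y=X_k$ and $y=X_k'$, where $\|Gy\|\le C2^{-k}$. We find

$$\mathbb E|\langle V_j,V_k\rangle|\le C2^{-q}\qquad(j\ge2q,\ k\ge j+2q).$$

The Gram matrix of $d+1$ vectors in $H$ is singular, so it is not strictly diagonally dominant. Thus, among any $d+1$ indices that are at least $2q$ and have mutual gaps at least $2q$, one satisfies $\phi_j^2\le C2^{-q}$. Sorting indices modulo $2q$, we see that at most $2q(d+1)$ of them violate this bound. Since $\sum_qq2^{-q/2}<\infty$, (3.10) follows.

On $[4^j,4^{j+1})$, compare $x_n$ with $z_n=U^{n-4^j}x_{4^j}$. By (2.1) and (3.8), Lemma 2.2 applies with $\sigma_n=0$ and

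$$d_n=\|x_n-z_n\|,\quad r_n=\|Gx_n-Gz_n\|,\quad\theta_n=2\eta_n,\quad\pi_n=2\eta_n\rho(n-4^j)+(1+R)\varepsilon_n'.$$

The sums of $\theta_n^2$ over these intervals are bounded. So, on each of them,

$$\sum\|f_n\|\le\sum(\theta_nr_n+\pi_n)\le C\sum\pi_n\le C2^{-j}\sum_{m<4^{j+1}}\rho(m)+C\sum\varepsilon_n'.$$

By (3.10), the right side is summable in $j$. Step 1 of the proof of Theorem 3.1 now gives convergence. □

**Remark 3.1.** Let $\eta_n=n^{-1/2}(\log n)^{-s}$ for $n\ge2$, with $s\ge0$. In finite dimension $d\ge3$ this sequence is admissible exactly when $s\ge1/2$. In infinite dimension it is admissible exactly when $s>1/2$. For $0\le s<1/2$ in $\mathbb R^4$, all bounded orbits converge if $\alpha_n,\beta_n,c_n$ are constant, but the slow variation of $\beta_n$ permitted in [2] can destroy convergence.

**Remark 3.2.** The results also describe the steps of the error-free algorithm. Let $3\le\dim H<\infty$, and let $\{\eta_n\}$ be nonincreasing and tend to zero. Then $\sum_n\eta_n\|x_{n+1}-x_n\|$ is finite for all error-free orbits satisfying (C2)–(C4) if and only if (W) holds.

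**Remark 3.3.** Necessity has been proved only for nonincreasing tolerances. We do not determine the exact criterion in dimensions one and two, or in dimension three with constant $c_n$. In those cases (W) remains sufficient.
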